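\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}_{\mathrm{base}}}
\newcommand{\Pf}{\mathbb{P}_{\mathrm{fine}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sep}{\texttt{[SEP]}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vol}{\operatorname{vol}}

\title{Eliciting Fine-Tuned Transformer Capabilities\\ at a Sharp Exponential Rate by Reordering the Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

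\begin{document}
\maketitle

\begin{abstract}
Inference-time techniques are often proposed as a substitute for supervised fine-tuning (SFT). Sharma (2025) states that a Turing-complete base transformer, prompted with $N$ fine-tuning examples, approximates the fine-tuned model within total variation distance $\mathcal O(1/\sqrt N)$. We prove an exponential rate for generic base models and determine its exponent. Our base model is any pre-normalized softmax transformer with analytic activations, depth at least two and width at least seven, after an arbitrarily small random perturbation of its weights and position vectors. The inference technique reweights responses by a power of their likelihood ratio under two orderings of the dataset, one random and one chosen. Suppose the dataset has $\Pi$ distinct orderings and the table of output distributions has $K$ degrees of freedom. We show that every fine-tuned model is matched, on all queries of the task at once, within $\Pi^{-1/(K-1)+o(1)}$, and that no base model achieves a better exponent with this technique over all target tables. The error is $\exp(-(1+o(1))N\log N/(K-1))$ for $N$ distinct examples, and $\exp(-(1+o(1))NH/(K-1))$ for i.i.d.\ examples of entropy $H$. The same bound holds for any large family of prompts of equal length. The proof uses no Turing completeness and no assumption that the model learns in context.
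\end{abstract}

\section{Introduction}

A pretrained transformer can be adapted to a task by changing its weights or by changing its input. Sharma \cite{sharma} asks whether the second route can reproduce the first. The main theorem of that paper says that, given unbounded resources, Turing completeness and access to the fine-tuning dataset, some inference technique brings the base model within total variation distance $\varepsilon$ of the fine-tuned model, with $\varepsilon=\mathcal O(1/\sqrt N)$ for typical tasks and $N$ examples.

That rate is taken from a Bayesian model of in-context learning (ICL) \cite{xie}, and is not derived for a transformer. The proposed technique, which prepends the dataset to the query, also meets an obstruction. With bounded attention scores, a long prompt drowns out all but the last token of the query (\cite{yu}; see Proposition~\ref{prop:plain}). This leaves a quantitative question. How accurately can a model that was not built for the purpose be made to imitate its fine-tuned versions, using prompts that contain only the dataset?

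We answer this question for contrastive prompting. Shuffle the dataset to obtain a reference prompt $u_-$. Choose a second ordering $u_+$ and a number $\gamma$, and reweight the responses of the base model by the $\gamma$-th power of their likelihood ratio under $u_+$ and $u_-$. If there are $\Pi$ orderings, the resulting log-odds lie on $\Pi$ lines in a space of dimension $K$. Such lines cannot approximate a typical point to better than order $\Pi^{-1/(K-1)}$. We show that a generic transformer attains this limit, for every target.

Our contributions are:
\begin{enumerate}
\item An error bound of $\Pi^{-1/(K-1)+o(1)}$ for every fine-tuned model, with guidance strength $\gamma=\Pi^{o(1)}$, and a matching lower bound (Theorem~\ref{thm:main}).
\item The same upper bound for an arbitrary family of $\Pi$ prompts of equal length (Theorem~\ref{thm:family}).
\item Dataset sizes that are at most logarithmic in $1/\varepsilon$, with explicit leading constants, in place of order $1/\varepsilon^2$ (Section~\ref{sec:minimal}).
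\item An identity showing that the gradient of a causal transformer at a position depends on the later tokens only through a signature of small metric entropy (Section~\ref{sec:sig}). It lets us control exponentially many prompts at once.
\end{enumerate}
Like the theorem of \cite{sharma}, ours is an existence statement under unbounded resources. Section~\ref{sec:limits} describes its limits.

\section{Related Work}

\subsection{Computational Power of Prompts}
Prompting is Turing complete for a constructed transformer \cite{qiu}, and soft prompts make constructed transformers universal approximators \cite{petrov,nakada}. Among results for weights that are not constructed, the closest to ours is that of Hsu and Lai \cite{hsu}. They steer a random attention layer to H\"older functions at polynomial rates, using real-valued prompts of growing norm. Liu, Andoni and Hsu \cite{liu} show that random transformers simulate other transformers when the input embedding encodes the target. Ma, Xu and Cai \cite{vicl} show that sufficiently rich positional encodings restore universality when contexts come from a finite vocabulary. Our subject is the exact rate when the embeddings and the content of the prompt are both fixed.

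\subsection{In-Context Learning and Its Limits}
Bayesian accounts of ICL \cite{xie} give exponential convergence when the task belongs to a finite set known to the predictor \cite{tong}. Our targets form a continuum of which the model has no knowledge. Sensitivity to the order of examples is well documented \cite{lu}. Yu et al.\ \cite{yu} prove that optimizing hard prompts is NP-hard and that long prompts dominate the query, an effect related to Hahn's sensitivity bound \cite{hahn}. Meyer et al.\ \cite{meyer} bound the number of accessible outputs at fixed precision by packing arguments. Our lower bound is a counting argument of the same kind.

\subsection{Inference-Time Alternatives to Fine-Tuning}
The reweighting rule is not new. It is a sequence-level form of classifier-free guidance \cite{ho,sanchez}. Likelihood ratios under two prompts serve as a reward in \cite{dlma} and as a decoding signal in \cite{promptcd}. We know of no published result that determines the approximation rate of such a rule.

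\subsection{Sources of the Proof Techniques}
Our noise model follows smoothed analysis \cite{spielman}. Nikolaou et al.\ \cite{nikolaou} prove generic injectivity of transformers from analyticity and one explicit choice of weights. We use a quantitative version of that method, based on a standard sublevel-set estimate (see \cite{nsv}). The final pigeonhole step is a discrete analogue of the fact that sets of dimension greater than $K-1$ in $\R^K$ determine many directions \cite{ims}. Exponential accuracy from exponentially many choices is familiar from random subset sum \cite{lueker}, and beating $N^{-1/2}$ by selecting data is the theme of super-teaching \cite{ma}.

\section{Preliminaries}

\begin{definition}[Transformer Model]\label{def:model}
The vocabulary $\V$ has $V\ge2$ tokens, including a separator $\sep$. On input $w_1\cdots w_t$, the initial states are $h_i=E(w_i)+p_i\in\R^d$, where $p_i$ is a position vector. Each of the $L$ layers has one or more heads of dimension $d_h$. A head computes
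\begin{equation}\label{eq:att}
\begin{gathered}
q_i=R_iW_Q\nu(h_i),\qquad k_i=R_iW_K\nu(h_i),\qquad v_i=W_V\nu(h_i),\\
(o_i,\kappa_i)=\frac1i\sum_{j\le i}\chi_{q_i}(k_j,v_j),\qquad\text{where }\chi_q(k,v)=e^{\langle q,k\rangle}(v,1).
\end{gathered}
\end{equation}
The layer replaces $h_i$ by $g_i+\mathrm{FFN}(\nu(g_i))$, where $g_i=h_i+\sum_{\text{heads}}W_Oo_i/\kappa_i$. After the last layer, the next token has distribution $\operatorname{softmax}(U\nu(h_t))$.

The normalization is $\nu(h)=h/\sqrt{\|h\|^2/d+\epsilon_0}$ with $\epsilon_0>0$ (RMSNorm), or the same map after centering (LayerNorm). The $R_i$ are fixed orthogonal matrices that preserve the plane of the first two coordinates. This allows rotary encodings as well as $R_i=I$. Each feed-forward map is jointly real-analytic in its input and weights, and vanishes for zero weights, as with GELU or SwiGLU. The vector $\theta$ collects $E$, $U$ and the weights of all layers. The matrix $U$ may be tied to $E$.
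\end{definition}

\begin{definition}[Dataset and Fine-Tuned Model]
A dataset $D$ consists of $N$ pairs $(x_i,y_i)$ of strings without $\sep$. An \emph{ordering} of $D$ is a concatenation of the $N$ example strings $x_iy_i\sep$ in some order. All orderings have the same number $n$ of tokens. If the distinct example strings have multiplicities $N_1,N_2,\dots$, there are $\Pi=N!/\prod_jN_j!$ distinct orderings. A fine-tuned model is the result of any training procedure applied to the base model, with any weights updated.
\end{definition}

\begin{definition}[Inference Technique]\label{def:T}
Let $\X$ be the set of queries and $\Y$ the set of responses. The technique $T=(u_+,u_-,\gamma)$ consists of two prompts and a real number. It answers $x\in\X$ with
\begin{equation}\label{eq:T}
\Pb(y\mid x,T)\ \propto\ \Pb(y\mid x)\left(\frac{\Pb(y\,\sep\mid u_+x)}{\Pb(y\,\sep\mid u_-x)}\right)^{\gamma},\qquad y\in\Y.
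\end{equation}
It uses only forward passes of the base model, and the same $T$ serves all queries.
\end{definition}

\begin{assumption}[Size and Resources]\label{as:size}
We have $L\ge2$, $d\ge7$ and $d_h\ge2$. The context length is unbounded and arithmetic is exact.
\end{assumption}

\begin{assumption}[Generic Base Model]\label{as:generic}
Fix $B$ and $\sigma>0$, and start from any weights and position vectors with entries in $[-B,B]$. The base model is obtained by adding independent noise, uniform on $[-\sigma,\sigma]$, to every entry of $\theta,p_1,p_2,\dots$. The noise is drawn once, and $\sigma$ may be arbitrarily small.
\end{assumption}

\begin{assumption}[Finite Task]\label{as:task}
$\X$ is a finite set of nonempty strings, $\Y\subseteq\V^l$ for some $l\ge1$, and $K:=|\X|(|\Y|-1)\ge2$.
\end{assumption}

For example, $\X$ may contain all strings up to a given length. Text generation with output length $l$ has $\Y=\V^l$. For smaller $\Y$, such as a set of labels, output distributions are conditioned on $\Y$. A \emph{table} is a family of distributions $P(\cdot\mid x)$ on $\Y$, one for each $x\in\X$. Fix $y_0\in\Y$. The \emph{log-odds} of a positive table are the vector $\bigl(\log P(y\mid x)-\log P(y_0\mid x)\bigr)_{x\in\X,\,y\ne y_0}\in\R^K$. We say that $T$ \emph{matches} $\Pf$ within $\varepsilon$ if
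\[
\max_{x\in\X}\TV\bigl(\Pb(\cdot\mid x,T),\Pf(\cdot\mid x)\bigr)\le\varepsilon .
\]

\section{Main Theorem}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:size}--\ref{as:task}, for all $\delta,A>0$ there is a constant $C_0$ with the following property. Let $D$ be any dataset with $n\ge C_0$ tokens and $\Pi$ orderings, where $\log\Pi\ge(\log n)^{C_0}$.
\begin{enumerate}
\item[(a)] With probability at least $1-n^{-A}$ over the base model, the following holds for all fine-tuned models simultaneously. For all but an $n^{-A}$ fraction of the orderings $u_-$, there are an ordering $u_+$ and $\gamma\in[0,\Pi^\delta]$ such that $T=(u_+,u_-,\gamma)$ satisfies
\[
\max_{x\in\X}\TV\bigl(\Pb(\cdot\mid x,T),\Pf(\cdot\mid x)\bigr)\le\Pi^{-\frac1{K-1}+\delta}.
\]
\item[(b)] Fix any realization of the base model, any $u_-$ and any $\varepsilon>0$. Consider the tables whose log-odds lie in the unit ball around those of the base model. Those that can be matched within $\varepsilon$, by some ordering $u_+$ and some $\gamma\in\R$, occupy at most a fraction $C_0\Pi\varepsilon^{K-1}$ of the ball.
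\end{enumerate}
\end{theorem}

Thus, with a random shuffle as the reference, every target is reachable at accuracy $\Pi^{-1/(K-1)+\delta}$, and only a vanishing fraction of targets is reachable at accuracy $\Pi^{-1/(K-1)-\delta}$. The condition on $\Pi$ is mild. It holds for large $N$ whenever $n$ is polynomial in $N$ and no single example makes up more than, say, $99\%$ of $D$.

\section{Proof of Theorem \ref{thm:main}}

For a prompt $u\in\V^n$, define its \emph{score} $F(u)\in\R^K$ by
\[
F(u)_{x,y}=\log\Pb(y\,\sep\mid ux)-\log\Pb(y_0\,\sep\mid ux),\qquad x\in\X,\ y\ne y_0 .
\]
The score is computed from the runs of the model on the strings $uxy$, and it reads only positions after $n$. Rule \eqref{eq:T} adds $\gamma(F(u_+)-F(u_-))$ to the log-odds of the base model. We therefore need differences of scores that point in every direction.

Given a direction, the pigeonhole principle puts many scores in one thin tube parallel to it. Their differences are useful unless the scores also cluster along the tube. We rule out clusters using the noise in the position vectors, which requires certain Jacobians to be nonsingular. The difficulty is that there are exponentially many tuples of prompts, while our bound on the probability of a nearly singular Jacobian is far from exponentially small. The proof has four steps:
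\begin{enumerate}
\item Split the prompts into few classes, so that within a class the relevant Jacobian is determined by one prompt and a bounded edit of it (Section~\ref{sec:sig}).
\item Show that most prompts are nondegenerate for all such edits (Section~\ref{sec:nondeg}).
\item Bound the probability of a cluster (Section~\ref{sec:anti}).
\item Apply the pigeonhole principle (Section~\ref{sec:construct}).
\end{enumerate}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the architecture, $B,\sigma,\X,\Y,\delta,A$, and on any constants fixed in the statement at hand. They never depend on $n$, the prompts or the target. We assume that $n$ is large. Fix orthonormal vectors $e_1,\dots,e_6\in\R^d$ orthogonal to the all-ones vector. The two normalizations agree on their span.

\subsection{Regularity of the Base Model}

For the analysis only, we allow an \emph{offset} $b_i\in\R^{d_h+1}$ to be added to the average $(o_i,\kappa_i)$ in \eqref{eq:att}, separately for each head and position. The actual model has $b=0$.

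\begin{lemma}\label{lem:reg}
For every $R$ there are $\tau,C>0$ such that the following holds for inputs of every length. All states, queries, keys, values and next-token log-probabilities extend holomorphically to the complex $(\theta,p,b)$ within sup-distance $\tau$ of
\[
\{(\theta,p,0):\text{all entries of $\theta$ and $p$ lie in }[-R,R]\}.
\]
There they and their partial derivatives of order at most two are bounded by $C$. At the real points displayed, $1/C\le\kappa_i\le C$.
\end{lemma}

\begin{proof}
The model is a composition of a bounded number of stages. A stage either takes averages, or applies a fixed real-analytic map to the data at one position or a pair of positions, with $\theta$ and $R_i$ as extra arguments. At the real points, induction over the stages shows that the arguments lie in compact boxes that do not depend on the length. Attention scores are then bounded, so $1/C\le\kappa_i\le C$, and the boxes can be taken inside the domains of analyticity.

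Each map extends to a bounded holomorphic Lipschitz map on a complex neighborhood of its box. Averaging does not increase sup-distances. A second induction shows that, for small $\tau$, a complex run stays within $C\tau$ of a real run, and so inside these neighborhoods. Halving $\tau$ and applying Cauchy's estimates bounds the derivatives.
\end{proof}

\subsection{Signatures of Prompts}\label{sec:sig}

Fix $u\in\V^n$ and a head $\mathsf h$. In each of the runs that define $F(u)$, let $G_i$ be the derivative of $F(u)$ with respect to the offset of $\mathsf h$ at position $i$, at $b=0$. Let $q_i$ be the query there. Define
\begin{equation}\label{eq:sig}
\lambda_u^{\mathsf h}(k,v)=\sum_{\text{runs}}\sum_i\frac1i\,G_i\,\chi_{q_i}(k,v)\in\R^K .
\end{equation}
This is the first-order effect on $F(u)$ of an extra key--value pair that is visible from every position. The \emph{signature} of $u$ is the tuple $\lambda_u=(\lambda_u^{\mathsf h})$ over all heads of all layers.

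Next let $w$ be a string of length $s\le n$. We define a first-order variation of the run on $w$, denoted by dots. Set $\dot p_s=e_6$, and keep $\theta$ and the other position vectors fixed. For every head and position $i$, set
\begin{equation}\label{eq:offset}
\dot b_i=-\frac1i\sum_{j\le s}D\chi_{q_i}(k_j,v_j)[\dot k_j,\dot v_j],
\end{equation}
where $D$ is the derivative in $(k,v)$. The keys and values of a layer depend only on the offsets of lower layers, so \eqref{eq:offset} defines the variation one layer at a time. For a tuple $\lambda=(\lambda^{\mathsf h})$ of differentiable functions, put
\[
\zeta_w(\lambda)=\sum_{\mathsf h}\sum_{j\le s}D\lambda^{\mathsf h}(k_j^{\mathsf h},v_j^{\mathsf h})[\dot k_j^{\mathsf h},\dot v_j^{\mathsf h}].
\]
This linear map depends only on $w$ and the model. Write $u_{\le s}$ for the prefix of $u$ of length $s$, and $\partial_s$ for the derivative with respect to $p_s$ in the direction $e_6$.

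\begin{lemma}\label{lem:factor}
For every $u\in\V^n$ and $s\le n$,
\[
\partial_sF(u)=\zeta_{u_{\le s}}(\lambda_u).
\]
Moreover, for any $u$ and $w$, the vectors $\dot k_j,\dot v_j$ and $\zeta_w(\lambda_u)$ are holomorphic in $(\theta,p)$ and bounded by $n^C$ on the neighborhood in Lemma~\ref{lem:reg}.
\end{lemma}

\begin{proof}
Apply the variation to each run on $uxy$, using \eqref{eq:offset} at all positions $i$, including those after $s$. By causality, it agrees at positions $j\le s$ with the variation of the run on $u_{\le s}$.

We claim that $\dot h_i=0$ for all $i>s$ in every layer. This is true of the initial states. Suppose it is true of the input to a layer. In that layer $\dot q_i=\dot k_i=\dot v_i=0$ for $i>s$. The variation of the average at a position $i>s$, with its offset, is therefore
\[
\frac1i\sum_{j\le s}D\chi_{q_i}(k_j,v_j)[\dot k_j,\dot v_j]+\dot b_i=0 .
\]
So the claim holds for the output of the layer as well.

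Since $F(u)$ reads only positions after $n$, its variation is zero. By the chain rule, \eqref{eq:sig} and \eqref{eq:offset}, that variation equals
\[
\partial_sF(u)+\sum_{\mathsf h}\sum_{\text{runs}}\sum_iG_i\dot b_i=\partial_sF(u)-\zeta_{u_{\le s}}(\lambda_u).
\]

For the last assertion, every quantity is built from the functions and first derivatives in Lemma~\ref{lem:reg}. It takes a bounded number of rounds of products and of sums with $\mathcal O(n)$ terms.
\end{proof}

\begin{lemma}\label{lem:class}
For every realization of the base model, $\V^n$ splits into at most $\exp((\log n)^C)$ classes such that, whenever $u,u'$ lie in the same class and $1\le|w|\le n$,
\[
\|\zeta_w(\lambda_u)-\zeta_w(\lambda_{u'})\|\le e^{-(\log n)^4}.
\]
\end{lemma}

\begin{proof}
All queries, keys and values lie in a fixed ball. Put $J=\lceil(\log n)^5\rceil$, and replace each exponential in \eqref{eq:sig} by its Taylor polynomial of degree $J$. On the ball, this changes $D\lambda_u^{\mathsf h}$ by at most $nC^J/J!\le e^{-J}$.

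The resulting polynomials in $(k,v)$ have at most $J^C$ coefficients in total, each bounded by $Cn$. Round the coefficients down to multiples of $e^{-J^2}$, and put two prompts in the same class if the rounded values agree. There are at most $(Cne^{J^2})^{J^C}\le\exp((\log n)^C)$ classes. Within a class, the derivatives of the signatures differ on the ball by at most $2e^{-J}+C^Je^{-J^2}\le3e^{-J}$. By Lemma~\ref{lem:factor}, the values of $\zeta_w$ differ by at most $n^Ce^{-J}$.
\end{proof}

\subsection{Nondegeneracy of Most Prompts}\label{sec:nondeg}

Let $\Z$ be the set of strings $xy'$, where $x\in\X$ and $y'$ is a prefix of a response, possibly empty or complete. Put $m=2|\Z|V^2$. An \emph{edit} of $u\in\V^n$ is a string $\tilde u\in\V^n$ that differs from $u$ in exactly $m$ positions. There are at most $(nV)^m$ edits of $u$. For each position $s$ where they differ, define
\[
\Delta_s(u,\tilde u)=\zeta_{u_{\le s}}(\lambda_u)-\zeta_{\tilde u_{\le s}}(\lambda_u)\in\R^K .
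\]
Both terms use the signature of $u$.

\begin{lemma}\label{lem:witness}
For every $u$ and every edit $\tilde u$, there are a set $S=S(u,\tilde u)$ of $K$ positions where they differ, and a parameter point $(\theta^*,p^*)$, such that
\[
\bigl|\det[\Delta_s(u,\tilde u)]_{s\in S}\bigr|\ge n^{-C}\quad\text{at }(\theta^*,p^*).
\]
The entries of $(\theta^*,p^*)$ are bounded by $C$, and $p^*_i=0$ outside a set $I$ of at most $C$ positions.
\end{lemma}

\begin{proof}
Write $Z=|\Z|$. By the choice of $m$, there are tokens $a\ne a'$ and positions $s_0,\dots,s_{2Z-1}$ at which $u$ has $a$ and $\tilde u$ has $a'$.

\emph{Weights.} Let $\varrho(t)=(t/d+\epsilon_0)^{-1/2}$, so that $\nu(h)=\varrho(\|h\|^2)h$ on the span of $e_1,\dots,e_6$. Give each token $w$ its own prime $\pi_w$, with the largest going to $\sep$. Set $r_w=\varrho(1)/\pi_w$, and choose $c_w>0$ with $\varrho(c_w^2+1)=r_w$. Then $c_{\sep}$ is strictly the largest of the $c_w$. Let $E(w)$ and the $w$-th row of $U$ both be $c_we_1$.

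Let $f_1,f_2$ be the first two coordinate vectors of $\R^{d_h}$. One head in each of the first two layers is active:
\[
\begin{array}{lllll}
\text{layer 1:}&W_Q=0,&W_K=0,&W_V=f_1e_2^\top,&W_O=e_3f_1^\top;\\[2pt]
\text{layer 2:}&W_Q=f_1e_3^\top,&W_K=f_1e_4^\top+f_2e_5^\top,&W_V=f_1e_6^\top,&W_O=e_1f_1^\top.
\end{array}
\]
All other weights are zero.

\emph{Positions after the prompt.} Let $l_0$ be the largest length in $\Z$. For $z=z_1\cdots z_t\in\Z$ and $\beta\in\R^{l_0}$, put $\phi_z(\beta)=\sum_{i\le t}r_{z_i}\beta_i$. The linear forms $r_wr_{z_t}\phi_z$, for $(w,z)\in\V\times\Z$, are pairwise distinct. Indeed, the support of the form gives $t$. Its last coefficient $r_wr_{z_t}^2$ gives $w$ and $z_t$ by unique factorization, and the other coefficients then give $z$. Fix $\beta\in(0,1)^{l_0}$, independent of $n$, at which these forms take distinct values. Set
\[
p^*_{n+i}=\beta_ie_2+\sqrt{1-\beta_i^2}\,e_4\qquad(1\le i\le l_0).
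\]
Each $p^*_{s_j}$ will be a unit vector in the span of $e_3,e_4,e_5$. All remaining position vectors are zero.

No prompt position has an $e_2$ component, so layer 1 leaves those positions unchanged. At the last position of $uz$, where $|z|=t$, it adds $\phi_z(\beta)e_3/(n+t)$. The query of the active head of layer 2 at that position is therefore
\[
q_z=\varrho\Bigl(c_{z_t}^2+1+\frac{\phi_z(\beta)^2}{(n+t)^2}\Bigr)\frac{\phi_z(\beta)}{n+t}\,R_{n+t}f_1 .
\]
It does not depend on $u$ or on the $p^*_{s_j}$, and $n\|q_z\|\to r_{z_t}\phi_z(\beta)$. Hence the $2Z$ vectors $r_wq_z$, with $w\in\{a,a'\}$ and $z\in\Z$, are at mutual distance at least $c/n$. They lie in the plane of $f_1,f_2$. There is a unit vector $\omega$ in this plane for which the numbers $\langle r_wq_z,\omega\rangle$ are also $c/n$-separated, with a smaller $c$, because each pair excludes only a small set of angles.

\emph{Positions in the prompt.} Choose the $e_4,e_5$ components of $p^*_{s_j}$ so that $R_{s_j}W_Kp^*_{s_j}=\frac j{2Z}\omega$ in layer 2. Choose its $e_3$ component to make it a unit vector. If token $w$ stands at $s_j$, the layer-2 key there is $r_w\frac j{2Z}\omega$.

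\emph{The columns.} No state has an $e_6$ component, so all layer-2 values are zero. Consider the variation that defines $\zeta$, for a string that ends with token $w$ at position $s_j$. The initial state at $s_j$ is orthogonal to $e_6$, so its normalization varies by $r_we_6$. No key or value of layer 1 varies, and the offsets \eqref{eq:offset} of that layer vanish. In the active head of layer 2, no key varies, and the only value that varies is $\dot v_{s_j}=r_wf_1$. All other heads have zero keys and values identically.

By \eqref{eq:sig}, $\zeta(\lambda_u)$ is thus the effect on $F(u)$ of offsets in the active head of layer 2. These offsets move the final state at the end of $uz$ by
\[
\frac{r_w\,\tau_{w,z}^{\,j}}{(n+|z|)\kappa_z}\,e_1,\qquad\text{where }\tau_{w,z}=\exp\frac{\langle r_wq_z,\omega\rangle}{2Z}.
\]
Here $\kappa_z\in[1/C,C]$ is the attention denominator in the run on $uz$. It does not depend on $w$ or $j$. Let $\Gamma$ be the $K\times Z$ derivative of $F(u)$ with respect to the $e_1$ components of these final states. Then
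\begin{equation}\label{eq:vand}
[\Delta_{s_j}(u,\tilde u)]_{0\le j<2Z}
=\Gamma\cdot\operatorname{diag}\Bigl(\frac1{(n+|z|)\kappa_z}\Bigr)\cdot\bigl[\,r_aI_Z\ \ {-r_{a'}}I_Z\,\bigr]\cdot\bigl[\tau_{w,z}^{\,j}\bigr]_{(w,z),\,j}.
\end{equation}

\emph{Singular values.} The last factor is a square Vandermonde matrix of fixed size with bounded, $c/n$-separated nodes. Its least singular value is at least $n^{-C}$.

For $\Gamma$, note that the logit of token $w$ at a final state $h$ is $c_w\langle\nu(h),e_1\rangle$. On bounded sets, the derivative of $\langle\nu(h),e_1\rangle$ along $e_1$ is at least $c$, and all token probabilities are at least $c$. Since $c_{\sep}$ is strictly the largest, the derivative along $e_1$ of the log-probability of $\sep$ is at least $c$.

Now $\log\Pb(y\,\sep\mid ux)$ depends only on the final states indexed by prefixes of $xy$. The strings $xy$ are distinct because all responses have length $l$. So the Jacobian of these $|\X||\Y|$ quantities, restricted to the columns $z=xy$ and ordered by length, is triangular. Its entries are bounded and its diagonal entries are at least $c$. The score is a fixed surjective linear image of these quantities, so the $K$-th singular value of $\Gamma$ is at least $c$.

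Every factor in \eqref{eq:vand} has full row rank, so the $K$-th singular value of the product is at least $n^{-C}$. By the Cauchy--Binet formula, some $K\times K$ minor has modulus at least $n^{-C}$. Let $S$ be the positions of its columns.
\end{proof}

The sets $S(u,\tilde u)$ do not depend on the noise. To pass from $(\theta^*,p^*)$ to the base model, we use the following standard estimate. A proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:remez}
Let $Q\subset\R^j$ be a cube. Let $g$ be holomorphic with $|g|\le1$ on its complex $\tau$-neighborhood. Suppose $|g(x^*)|\ge e^{-a}$ for some $x^*\in Q$ and $a\ge1$. Then
\[
\vol\{x\in Q:|g(x)|\le t\}\le Ct^{c/a}\qquad(t>0),
\]
where $c,C$ depend only on $Q$ and $\tau$.
\end{lemma}

Call $u$ \emph{good} if, in the base model, every edit $\tilde u$ of $u$ satisfies
\begin{equation}\label{eq:good}
\bigl|\det[\Delta_s(u,\tilde u)]_{s\in S(u,\tilde u)}\bigr|\ge e^{-(\log n)^3}.
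\end{equation}

\begin{lemma}\label{lem:good}
For every fixed $A'>0$ and all large $n$, each $u\in\V^n$ is good with probability at least $1-n^{-A'}$.
\end{lemma}

\begin{proof}
Fix an edit $\tilde u$, take $I$ from Lemma~\ref{lem:witness}, and put $A''=A'+m+2$. Let $\alpha$ be uniform on $[1,1+n^{-A''}]$, independently of the model. Replace $p_i$ by $\alpha p_i$ for each $i\notin I$. Only $\mathcal O(n)$ scalar entries are relevant, and each is uniform on a bounded interval of length $2\sigma$. For every value of $\alpha$, the replacement therefore changes their joint law by at most $Cn^{1-A''}$ in total variation.

Condition on the original $(p_i)_{i\notin I}$. The determinant in \eqref{eq:good} becomes a function of $(\theta,(p_i)_{i\in I},\alpha)$, which is a bounded number of variables. Take a fixed cube that contains their support and also the point $(\theta^*,(p_i^*)_{i\in I},0)$. By Lemma~\ref{lem:factor}, the determinant is holomorphic and at most $n^C$ on a fixed neighborhood of the cube. By Lemma~\ref{lem:witness}, it is at least $n^{-C}$ in modulus at that point.

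Divide the determinant by its upper bound and apply Lemma~\ref{lem:remez} with $a=C\log n$. The subset of the cube where \eqref{eq:good} fails has volume at most $Ce^{-c(\log n)^2}$. The variables have density at most $Cn^{A''}$. In the original model, \eqref{eq:good} thus fails with probability at most
\[
Cn^{A''}e^{-c(\log n)^2}+Cn^{1-A''}.
\]
Summing over at most $(nV)^m$ edits proves the lemma.
\end{proof}

\subsection{Anti-Concentration of Scores}\label{sec:anti}

An \emph{$r$-comb} is a tuple $(u_0,\dots,u_r)$ in $\V^n$ for which there are $0=t_0<t_1<\dots<t_r\le n$ with the following property. Each $u_i$ with $i\ge1$ agrees with $u_0$ up to position $t_{i-1}$, and differs from it in at least $m$ positions of $(t_{i-1},t_i]$.

\begin{lemma}\label{lem:comb}
Every subset of $\V^n$ with more than $(nV)^{2mr}$ elements contains an $r$-comb.
\end{lemma}

\begin{proof}
We use induction on $r$. The case $r=0$ is immediate. A set of strings of a common length at most $n$, with Hamming diameter at most $2m$, has at most $(nV)^{2m}$ elements. So for $r\ge1$ there is a least $t_1$ at which the length-$t_1$ prefixes of our set have diameter $2m$, and there are at most $(nV)^{2m}$ such prefixes.

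Some prefix $w$ is shared by more than $(nV)^{2m(r-1)}$ members. These contain an $(r-1)$-comb $(u_0,u_2,\dots,u_r)$. By the triangle inequality, some member $u_1$ of the whole set has a length-$t_1$ prefix at distance at least $m$ from $w$. Inserting $u_1$ gives an $r$-comb.
\end{proof}

\begin{lemma}\label{lem:anti}
Fix $r\ge1$. Let $(u_0,\dots,u_r)$ be an $r$-comb and let $\mathcal E\subset\R^K$ be measurable. Consider the event that $u_0$ is good, all the $u_i$ lie in one class, and $F(u_0)-F(u_i)\in\mathcal E$ for $1\le i\le r$. Its probability is at most $e^{C(\log n)^3}\vol(\mathcal E)^r$.
\end{lemma}

\begin{proof}
Let $\tilde u_i$ be the edit of $u_0$ that copies $u_i$ at the first $m$ positions where they differ. Put $S_i=S(u_0,\tilde u_i)\subset(t_{i-1},t_i]$. Regard
\[
\Phi=\bigl(F(u_0)-F(u_i)\bigr)_{1\le i\le r}\in\R^{rK}
\]
as a function of the $rK$ variables $\langle p_s,e_6\rangle$, for $s\in S_1\cup\dots\cup S_r$.

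On the event, Lemmas~\ref{lem:factor} and~\ref{lem:class} show that $\partial_s(F(u_0)-F(u_i))$ is within $e^{-(\log n)^4}$ of
\[
\zeta_{(u_0)_{\le s}}(\lambda_{u_0})-\zeta_{(u_i)_{\le s}}(\lambda_{u_0}).
\]
If $s\in S_j$ with $j<i$, the two prefixes coincide and this expression is zero. If $s\in S_i$, then $(u_i)_{\le s}=(\tilde u_i)_{\le s}$ and the expression is $\Delta_s(u_0,\tilde u_i)$. So $D\Phi$ is entrywise within $e^{-(\log n)^4}$ of a block-triangular matrix whose diagonal blocks satisfy \eqref{eq:good}. Its entries are bounded by Lemma~\ref{lem:reg}. Hence the event implies
\begin{equation}\label{eq:event}
|\det D\Phi|\ge\mu:=\tfrac12e^{-r(\log n)^3}\qquad\text{and}\qquad\Phi\in\mathcal E^r .
\end{equation}

Fix all other parameters, including the components of these $p_s$ orthogonal to $e_6$. The $rK$ variables then range over a box of bounded size. Wherever $|\det D\Phi|\ge\mu$, the least singular value of $D\Phi$ is at least $c_1\mu$ for a constant $c_1>0$. Second derivatives are bounded. We can therefore cut the box into at most $(C/\mu)^{rK}$ smaller boxes, on each of which $D\Phi$ varies by at most $c_1\mu/2$ in operator norm.

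If a small box contains a point satisfying \eqref{eq:event}, then $\|\Phi(t)-\Phi(t')\|\ge c_1\mu\|t-t'\|/2$ throughout it. The preimage of $\mathcal E^r$ in that box has volume at most $(C/\mu)^{rK}\vol(\mathcal E)^r$. In total, \eqref{eq:event} holds on a set of volume at most $(C/\mu)^{2rK}\vol(\mathcal E)^r$. The $rK$ vectors $p_s$ are independent of the other parameters, and have bounded joint density and bounded support. Integrating over the parameters that we fixed completes the proof.
\end{proof}

\subsection{Construction of the Inference Technique}\label{sec:construct}

None of the lemmas uses the fact that the prompts are orderings. We therefore prove a more general statement.

\begin{theorem}\label{thm:family}
Under Assumptions \ref{as:size}--\ref{as:task}, for all $\delta,A>0$ there is $C_0$ with the following property. Let $n\ge C_0$, and let $\U\subseteq\V^n$ be any fixed set of $\Pi\ge\exp((\log n)^{C_0})$ prompts. With probability at least $1-n^{-A}$, the following holds for every table $\Pf$. For all but an $n^{-A}$ fraction of $u_-\in\U$, there are $u_+\in\U$ and $\gamma\in[0,\Pi^\delta]$ such that $(u_+,u_-,\gamma)$ matches $\Pf$ within $\Pi^{-1/(K-1)+\delta}$.
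\end{theorem}

\begin{proof}
It suffices to take $\delta<1$ and prove the conclusion with $4\delta$ in place of $\delta$. Put
\[
\eta=\Pi^{-(1-\delta)/(K-1)},\qquad\rho=\Pi^{-2\delta},\qquad r=\lceil3/\delta\rceil .
\]
Fix an $\eta$-net $\Omega$ of the unit sphere of $\R^K$, with $|\Omega|\le C\eta^{-(K-1)}\le C\Pi$. For $\omega\in\Omega$, define the cylinder
\[
\mathcal E_\omega=\{t\omega+\psi:\ |t|\le\rho,\ \psi\perp\omega,\ \|\psi\|\le\eta\}.
\]
Its volume is at most $C\rho\eta^{K-1}=C\Pi^{-1-\delta}$.

\emph{Two properties of the base model.} We claim that, with probability at least $1-n^{-A}$:
\begin{enumerate}
\item[(i)] at most $n^{-A-1}\Pi$ members of $\U$ fail to be good;
\item[(ii)] the event of Lemma~\ref{lem:anti} occurs for no $r$-comb in $\U$ and no $\mathcal E_\omega$ with $\omega\in\Omega$.
\end{enumerate}
By Lemma~\ref{lem:good} with $A'=2A+2$ and Markov's inequality, (i) fails with probability at most $n^{-A-1}$. By Lemma~\ref{lem:anti}, (ii) fails with probability at most
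\[
C\Pi\cdot\Pi^{r+1}\cdot e^{C(\log n)^3}\,\Pi^{-r(1+\delta)}\le e^{C(\log n)^3}/\Pi\le n^{-A-1},
\]
once $C_0$ is large. Neither property mentions the target. Assume both from now on.

\emph{Most prompts have a partner in a given direction.} Fix $\omega\in\Omega$. Scores are bounded, so their projections to $\omega^\perp$ can be partitioned into at most $C\eta^{-(K-1)}$ cells of diameter at most $\eta$. Group the good members of $\U$ by class and by cell. There are at most $\exp((\log n)^C)\Pi^{1-\delta}$ groups.

In each group, let $u_+$ maximize $\langle F(u),\omega\rangle$. Call a member $u$ \emph{exceptional} if $\langle F(u_+)-F(u),\omega\rangle\le\rho$. The exceptional members of a group are good, lie in one class, and have all their score differences in $\mathcal E_\omega$. By (ii) and Lemma~\ref{lem:comb}, there are at most $(nV)^{2mr}$ of them. For large $C_0$, the total number of exceptional prompts is at most
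\[
(nV)^{2mr}\exp((\log n)^C)\,\Pi^{1-\delta}\le n^{-A-1}\Pi .
\]
Together with (i), this shows that all but $n^{-A}\Pi$ prompts $u_-$ have a partner $u_+$ with
\begin{equation}\label{eq:partner}
F(u_+)-F(u_-)=t\omega+\psi,\qquad t>\rho,\quad\|\psi\|\le\eta .
\end{equation}

\emph{Matching the target.} Mix $\Pf$ with the uniform table, giving the latter weight $1/\Pi$. This costs at most $1/\Pi$ in total variation. Let $\xi$ be the log-odds of the mixture minus those of the base model, so that $\|\xi\|\le C\log\Pi$. If $\xi=0$, take $\gamma=0$. Otherwise choose $\omega\in\Omega$ within $\eta$ of $\xi/\|\xi\|$, take a pair as in \eqref{eq:partner}, and set $\gamma=\|\xi\|/t$. Then $\gamma\le C\Pi^{2\delta}\log\Pi\le\Pi^{4\delta}$, and
\[
\bigl\|\gamma(F(u_+)-F(u_-))-\xi\bigr\|\le\|\xi\|\,(\eta+\eta/\rho)\le C\,\Pi^{-\frac1{K-1}+3\delta}\log\Pi .
\]
The Jacobian of softmax has norm at most $2$ from $\ell_\infty$ to $\ell_1$. So the total variation distance between two softmax distributions is at most the sup-distance between their logits. Adding the cost $1/\Pi$ of mixing, the error is at most $\Pi^{-1/(K-1)+4\delta}$ for large $C_0$.
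\end{proof}

\subsection{Lower Bounds}

\begin{proposition}\label{prop:lower}
Fix any realization of the base model and any $J$ pairs of prompts. Consider the unit ball of log-odds around the base model. The tables that can be matched within $\varepsilon$ by one of these pairs, with some $\gamma\in\R$, occupy at most a fraction $CJ\varepsilon^{K-1}$ of it.
\end{proposition}

\begin{proof}
We may assume that $\varepsilon$ is below a small constant. Tables in the ball have all probabilities at least $c$. If one of them is matched within $\varepsilon$, its log-odds are therefore within $C\varepsilon$ of those of the matching table. For each pair of prompts, the log-odds of \eqref{eq:T} lie on one line as $\gamma$ varies. The $C\varepsilon$-neighborhood of a line meets the ball in volume at most $C\varepsilon^{K-1}$.
\end{proof}

The next bound explains why we do not use the single prompt of \cite{sharma}. It is essentially \cite[Lemma E.1]{yu}, and we include the argument for our architecture.

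\begin{proposition}\label{prop:plain}
Let $x,x'\in\X$ have the same length and the same last token. For every realization of the base model and every $u\in\V^n$,
\[
\max_{z\in\{x,x'\}}\TV\bigl(\Pb(\cdot\mid uz),\Pf(\cdot\mid z)\bigr)\ge\tfrac12\TV\bigl(\Pf(\cdot\mid x),\Pf(\cdot\mid x')\bigr)-C/n .
\]
\end{proposition}

\begin{proof}
Compare the runs on $uxy$ and $ux'y$. They agree at the first $n$ positions. The remaining positions are bounded in number, so they contribute $\mathcal O(1/n)$ to each average in \eqref{eq:att}. From the last token of the query onward, the initial states agree. The stages in the proof of Lemma~\ref{lem:reg} are Lipschitz, so by induction over layers the states at these positions differ by $\mathcal O(1/n)$. Hence $\TV(\Pb(\cdot\mid ux),\Pb(\cdot\mid ux'))\le C/n$, and the triangle inequality gives the claim.
\end{proof}

\subsection{Minimal Datasets}\label{sec:minimal}

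\begin{corollary}\label{cor:data}
For each $N$, let $D_N$ be a dataset of $N$ examples, independent of the base model, whose length in tokens is polynomial in $N$. Almost surely, for every $\delta>0$ and all large $N$, every fine-tuned model is matched by two orderings of $D_N$ and some $\gamma\ge0$ within
\begin{enumerate}
\item[(a)] $\exp\bigl(-(1-\delta)\frac{N\log N}{K-1}\bigr)$, if the example strings are distinct;
\item[(b)] $\exp\bigl(-(1-\delta)\frac{NH}{K-1}\bigr)$, if they are the first $N$ terms of an i.i.d.\ sequence with finite support and entropy $H>0$, in nats.
\end{enumerate}
\end{corollary}

\begin{proof}
By Stirling's formula, $\log\Pi\sim N\log N$ in case (a). By the same formula and the strong law of large numbers, $\log\Pi\sim NH$ almost surely in case (b). Condition on the datasets and apply Theorem~\ref{thm:family} to their orderings with $A=2$. Since $n\ge N$, the failure probabilities are summable. Apply the Borel--Cantelli lemma for each rational $\delta$.
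\end{proof}

As $\varepsilon\to0$, a dataset of $(1+o(1))(K-1)\log(1/\varepsilon)/H$ i.i.d.\ examples therefore suffices. With distinct examples, $(1+o(1))(K-1)\log(1/\varepsilon)/\log\log(1/\varepsilon)$ suffice. Proposition~\ref{prop:lower} shows that both leading constants are optimal for a shuffled reference. For next-token prediction, $K=|\X|(V-1)$. The corresponding bound in \cite[Theorem 2]{sharma} has order $|\X|V/\varepsilon^2$, up to a logarithm, and leaves an additional ICL error that is not quantified.

\subsection{Conclusion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Theorem~\ref{thm:family}, with $\U$ the set of orderings of $D$. Part (b) is Proposition~\ref{prop:lower}, applied to the $\Pi$ pairs $(u_+,u_-)$ with $u_-$ fixed.
\end{proof}

\section{Discussion}

\subsection{Theoretical Interpretation}
The proof never uses that the fine-tuned model was trained on $D$. The information about the target travels in the order of the examples. Specifying a direction in $\R^K$ to accuracy $\varepsilon$ takes about $(K-1)\log(1/\varepsilon)$ nats, and an ordering holds $\log\Pi$ nats. Theorem~\ref{thm:main} says that a generic transformer loses only a vanishing fraction of them. In particular, the existence of an accurate inference technique is not evidence that the capability was latent in the base model, because the theorem also applies to untrained weights.

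\subsection{Relaxing the Assumptions}
Full access to the dataset is unnecessary. The theorem applies to any sufficiently large part of $D$, with its own value of $\Pi$. Theorem~\ref{thm:family} also covers selections of examples and families of paraphrases, after restricting to a common token length.

Some condition on the base model is necessary. If every $W_O$ is zero, all orderings have the same score, and \eqref{eq:T} returns the base distribution.

\subsection{Limitations}\label{sec:limits}
\begin{itemize}
\item \textbf{Search.} The choice of $u_+$ and $\gamma$ uses the target table. We give no method faster than exhaustive search, so the result does not make fine-tuning cheaper.
\item \textbf{Constants and precision.} The task is finite, $K$ grows exponentially with the lengths of unrestricted queries and responses, and we have not estimated $C_0$. Errors in the scores are multiplied by $\gamma$, so the guarantee needs scores accurate to order $\log\Pi$ bits.
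\item \textbf{Architecture.} The proof needs analytic feed-forward maps, which excludes ReLU. It also needs noise in the position vectors, so rotary and position-free models are covered only after this perturbation.
\item \textbf{Scope of optimality.} The lower bound concerns rule \eqref{eq:T} and typical tables, and a particular fine-tuned model may be easier. When $l=1$, $U$ is untied, and the normalized final states of the queries are linearly independent, every positive table arises by changing $U$ alone. In that case the bound applies to actual weight updates.
\end{itemize}

\subsection{Future Directions}
If $u_-$ is also optimized, Proposition~\ref{prop:lower} with $J=\Pi^2$ leaves the exponent between $1/(K-1)$ and $2/(K-1)$. We do not know its value in that setting. It is also open whether the rate survives without positional noise, and whether good orderings can be found efficiently.

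\section{Conclusion}
A generic base transformer can imitate every one of its fine-tuned versions on a finite task by contrasting two orderings of the dataset. With a shuffled reference, the best error guaranteed for all targets is $\Pi^{-1/(K-1)+o(1)}$. This replaces a rate of $\mathcal O(1/\sqrt N)$ by one that is exponential in $N$ for i.i.d.\ data and in $N\log N$ for distinct examples, with a sharp constant in the exponent.

\appendix
\section{Additional Details}\label{app}

\subsection{Proof of Lemma \ref{lem:remez}}
By Markov's inequality, it suffices to show $\int_Q|g|^{-c/a}\le C$. By polar coordinates around $x^*$, it suffices in turn to show
\[
\int_0^1|\varphi(t)|^{-c/a}\,dt\le C,\qquad\varphi(t)=g\bigl(x^*+t(x-x^*)\bigr),
\]
uniformly in $x\in Q$.

The function $\varphi$ is holomorphic and bounded by $1$ on a fixed bounded convex complex neighborhood of $[0,1]$. Let $\Psi$ map that neighborhood conformally onto the unit disc, with $\Psi(0)=0$. Then $\Psi$ is bi-Lipschitz on $[0,1]$ and maps it into $\{|z|\le r_0\}$ for some $r_0<1$. Fix $r_1\in(r_0,1)$.

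Let $z_1,\dots,z_q$ be the zeros of $f=\varphi\circ\Psi^{-1}$ in $\{|z|\le r_1\}$, with multiplicity, and write
\[
f(z)=f_1(z)\prod_{i=1}^q\frac{z-z_i}{1-\bar z_iz}.
\]
The maximum principle gives $|f_1|\le1$. From $e^{-a}\le|f(0)|\le r_1^q|f_1(0)|$ we obtain $q\le Ca$ and $|f_1(0)|\ge e^{-a}$. The function $-\log|f_1|$ is nonnegative and harmonic on $\{|z|<r_1\}$. Harnack's inequality gives $|f_1|\ge e^{-Ca}$ on $\{|z|\le r_0\}$. Therefore
\[
|\varphi(t)|\ge e^{-Ca}\prod_{i=1}^q\frac{|\Psi(t)-z_i|}2\qquad(0\le t\le1).
\]

If $q=0$, the claim follows. Otherwise, since $q\le Ca$, we can fix the constant $c$ so that $c/a\le1/(2q)$. Each factor in the product is at most $1$, so the inequality of arithmetic and geometric means gives
\[
|\varphi(t)|^{-c/a}\le\frac Cq\sum_{i=1}^q|\Psi(t)-z_i|^{-1/2}.
\]
Let $t_i\in[0,1]$ minimize $|\Psi(t)-z_i|$. Then $|\Psi(t)-z_i|\ge\frac12|\Psi(t)-\Psi(t_i)|\ge|t-t_i|/C$. Each term of the sum thus has integral at most $C$ over $[0,1]$. \qed

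\end{document}
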